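\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}{\par\smallskip\noindent{\bf Proof.} }{\hfill{\bf Q.E.D.}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Asynchronous Proximal ADMM for Nonconvex Optimization under Unbounded Random Delays: A Sharp Tail Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hong proved that an asynchronous proximal ADMM converges on nonconvex consensus problems when the delays are bounded. He left open the case of unbounded random delays with finite means and variances. We settle this question for the unmodified algorithm with constant penalties. Suppose that two or more nodes compute one gradient after another, with independent computation times that are identically distributed at each node and have finite means. Then penalties that give almost sure convergence on every problem with given smoothness constants exist if and only if all computation times have a finite exponential moment. For sufficiency, we prove convergence and an $O(1/N)$ rate for the expected squared residual, allowing delays that are correlated in time and dependent on the iterates. For necessity, we construct for any penalties a two-dimensional problem with a convex total objective on which convergence fails with probability arbitrarily close to one. Thus even finiteness of all moments is not enough. Finite variance does suffice if the delays are drawn afresh at every iteration.
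\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{align}\label{eq:problem}
\min\quad f(x):=\sum_{k=1}^{K}g_k(x)+h(x)\qquad {\rm s.t.}\quad x\in X\subseteq\R^d .
\end{align}
Here $h$ and $X$ are convex. Each $g_k$ has an $L_k$-Lipschitz gradient, need not be convex, and is known only to node $k$ of a star network. Hong \cite{hong} proposed the Asynchronous Proximal ADMM (Async-PADMM) for this setting. Its master node does not wait for slow nodes, but keeps using the last gradient that each has delivered. The main theorem of \cite{hong} gives convergence to the set of stationary solutions when $X$ is compact, the gradient of $g_k$ is never more than $T_k$ iterations old, and the penalty $\rho_k$ exceeds a threshold of order $L_k(T_k+1)^2$. The remark on bounded delays in \cite[Section III]{hong} singles out a case that the analysis does not reach: random delays with finite means and variances but unbounded supports.

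Bounded delays have since been studied extensively. Chang, Hong, Liao and Wang \cite{chang} treat asynchronous ADMM with exact local subproblems. The closely related proximal incremental aggregated gradient method (PIAG) is analyzed for nonconvex problems in \cite{pengzhang,sunpiag}, and it admits stepsizes inversely proportional to the delay bound. For unbounded delays, one line of work lets the stepsize vanish \cite{zhou,redder,wutotal} or adapts it to the observed delays \cite{wuadaptive}. With vanishing stepsizes, Redder, Ramaswamy and Karl \cite{redder} need only a moment of some positive order, even for delays that are correlated in time. For convex components, a different aggregation rule permits stepsizes that do not depend on the delays \cite{mishchenko}.

Closest to our subject are the constant-stepsize results for random delays. Hannah and Yin \cite{hannah} treat nonexpansive fixed-point iterations with i.i.d.\ delays. Peng, Xu, Yan and Yin \cite{pengxu} and Sun, Hannah and Yin \cite{sunhannah} treat nonconvex coordinate descent under moment conditions. In these methods a delayed update is applied once. In Async-PADMM a stale gradient is applied at every iteration until it is replaced, so a long delay is correlated with the very steps that make it harmful. To our knowledge, no earlier result determines which computation times such a method tolerates with constant parameters on nonconvex problems.

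We give that characterization, and the threshold is not a polynomial moment. Theorem \ref{thm:convergence} extends the main theorem of \cite{hong} to two classes of unbounded delays and supplies a rate. The first class consists of delays whose law given the past is dominated by a fixed law of finite variance. It contains bounded and i.i.d.\ delays, and we handle it by the method of \cite{hannah,sunhannah}. The second class consists of persistent delays with exponential tails, and it requires a different argument. Theorem \ref{thm:divergence} shows that, for independent computation times, every law without an exponential moment destroys convergence, however large the penalties are. Theorem \ref{thm:iff} combines the two into a necessary and sufficient condition.

\section{The ADMM-based Framework}\label{sec:framework}
\subsection{Preliminary}
Give node $k$ a copy $x_k$ of the variable, and impose $x_k=x$ with a multiplier $y_k$ and a penalty $\rho_k>0$. The resulting augmented Lagrangian is
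\begin{align*}
\mathcal{L}(\{x_k\},x;y)=h(x)+\sum_{k=1}^K\Big(g_k(x_k)+\langle y_k,x_k-x\rangle+\frac{\rho_k}{2}\|x_k-x\|^2\Big).
\end{align*}
With $\iota_X$ the indicator function of $X$, we write
\begin{align*}
g:=\sum_k g_k,\qquad H:=h+\iota_X,\qquad L:=\sum_k L_k,\qquad \rho:=\sum_k\rho_k .
\end{align*}
A point $x$ is a stationary solution of \eqref{eq:problem} if $0\in\nabla g(x)+\partial H(x)$. A tuple $(\{x_k\},x,y)$ is a stationary solution of the consensus formulation if, in addition, $x_k=x$ and $y_k=-\nabla g_k(x)$ for all $k$. We measure the violation of these conditions at iteration $t$ by
\begin{align*}
R_t&:=\dist\big(0,\nabla g(x^t)+\partial H(x^t)\big),\\
\cE_t&:=R_t+\sum_{k=1}^K\Big(\rho_k\|x_k^t-x^t\|+\|y_k^t+\nabla g_k(x^t)\|\Big).
\end{align*}

\subsection{The Algorithm and Its Delays}
As in \cite{hong}, $[t](k)\in\{0,\dots,t\}$ is the index of the iterate at which the gradient of $g_k$ in use at iteration $t$ was evaluated. The delay is $\tau_k(t):=t-[t](k)$. We set $[-1](k):=0$ and
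\begin{align*}
G_k^t:=\nabla g_k\big(x^{[t](k)}\big),\qquad G^t:=\sum_k G_k^t .
\end{align*}

\begin{center}
\fbox{\begin{minipage}{5in}
\smallskip
\centerline{\bf Algorithm 1. The Async-PADMM of \cite{hong}}
\smallskip\small
S0) Fix $x^0\in X$. Set $x_k^0=x^0$ and $y_k^0=-\nabla g_k(x^0)$. For $t=0,1,\dots$:\\
S1) $x^{t+1}=\arg\min_{x\in X}\mathcal{L}(\{x_k^t\},x;y^t)$.\\
S2) Store the gradients that have arrived; this determines $[t+1](k)$.\\
S3) $x_k^{t+1}=x^{t+1}-(G_k^{t+1}+y_k^t)/\rho_k$ for all $k$.\\
S4) $y_k^{t+1}=y_k^t+\rho_k(x_k^{t+1}-x^{t+1})$ for all $k$.
\smallskip
\end{minipage}}
\end{center}

Steps S0, S3 and S4 imply, for all $t\ge0$,
\begin{align}\label{eq:identities}
y_k^t=-G_k^t,\qquad \rho_k(x_k^t-x^t)=G_k^{t-1}-G_k^t .
\end{align}
Let $\prox_{H/\rho}(z):=\arg\min_x\{H(x)+\frac\rho2\|x-z\|^2\}$. Step S1 applies this map to $\rho^{-1}\sum_k(\rho_kx_k^t+y_k^t)$, so
\begin{align}\label{eq:recursion}
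x^{t+1}=\prox_{H/\rho}\Big(x^t-\frac{2G^t-G^{t-1}}{\rho}\Big).
\end{align}
This is a delayed form of the forward-reflected-backward iteration of Malitsky and Tam \cite{malitsky}.

In an implementation, a node reads the current iterate, computes its gradient, delivers it, and starts again. We call one such cycle a {\it job}. Let $D_{k,j}\in\{1,2,\dots\}$ be the length, in master iterations, of the $j$th job of node $k$. Put $S_{k,j}:=D_{k,1}+\dots+D_{k,j}$ and $S_{k,0}=S_{k,-1}:=0$. Job $j$ starts at time $S_{k,j-1}$, and its result is in use until job $j+1$ ends. Thus
\begin{align}\label{eq:jobs}
[t](k)=S_{k,j-1}\quad\mbox{for}\quad S_{k,j}\le t<S_{k,j+1},\quad j\ge0 .
\end{align}
We speak of the {\it renewal protocol} when all the $D_{k,j}$ are independent and $D_{k,j}$ has the law of a random variable $D_k$. The experiments in \cite{hong} use a protocol of this kind, with uniformly distributed computation times.

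\begin{remark}
{\it (Persistence of the Delays)}
Under \eqref{eq:jobs} the delay grows by one at each iteration without a delivery. For example, if $D_k$ is geometric with mean $1/p$, a delay of $n$ is followed by a delay of $n+1$ with probability at least $1-p$, however large $n$ is. Independent job lengths therefore give strongly dependent delays. The same point is made in \cite{redder}.
\end{remark}

\section{Convergence Analysis}\label{sec:convergence}
Let $\{\cF_t\}$ be a filtration to which the indices $[t](k)$ are adapted. By \eqref{eq:recursion}, $x^{t+1}$ is $\cF_t$-measurable. This section assumes no independence between the nodes, or between the delays and the iterates.

\smallskip\noindent{\bf Assumption A.}
\begin{itemize}
\item[A1.] (On the Problem) Each $\nabla g_k$ is $L_k$-Lipschitz on $\R^d$, and $H$ is proper, closed and convex. Moreover $\Delta:=f(x^0)-\inf_Xf<\infty$ and $\partial H(x^0)\neq\emptyset$. (The last condition is automatic if $h$ is real-valued.)
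\item[A2.] (On the Asynchrony) One of the following holds.
\begin{itemize}
\item[(a)] There are nonnegative integer random variables $\bar\tau_k$ with $T_k:=(\E\bar\tau_k^2)^{1/2}<\infty$ such that
\begin{align*}
\PP\big(\tau_k(t)\ge n\mid\cF_{t-1}\big)\le\PP(\bar\tau_k\ge n),\quad\forall~k,\ t\ge1,\ n\ge0.
\end{align*}
\item[(b)] There are an integer $T\ge1$ and adapted, nondecreasing integer sequences $b_k(t)$, with $0\le b_k(t)\le\min\{[t](k),[t-1](k)\}$, such that
\begin{align}\label{eq:tail}
\PP\big(s\le b_k(t)\le t-n\mid\cF_s\big)\le e^{1-n/T},\quad\forall~k,\ 0\le s\le t,\ n\ge0.
\end{align}
\end{itemize}
\item[A3.] (On the Algorithm) In case (a), $\rho>\bar\rho:=\sum_kL_k(3T_k+\frac32)$. In case (b), $\rho\ge120LT$.
\end{itemize}

If the gradients are used in the order in which they were requested, one can take $b_k(t)=[t-1](k)$. Condition \eqref{eq:tail} then restricts only the gradients requested at time $s$ or later. It says nothing about how long a job already in progress will still take.

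For a real random sequence $z=(z_t)$ and a fixed horizon $N$, define
\begin{align*}
\nm{z}:=\Big(\E\sum_{t=0}^Nz_t^2\Big)^{1/2}.
\end{align*}
All such norms below are finite, because the indices up to a given time take only finitely many values. We also define
\begin{align*}
\delta_t:=\|x^{t+1}-x^t\|,\qquad
P_t:=\sum_{k=1}^KL_k\Big(2\|x^t-x^{[t](k)}\|+\|x^t-x^{[t-1](k)}\|\Big).
\end{align*}
The first lemma reduces the analysis to a comparison of $P$ with $\delta$.

\begin{lemma}\label{lem:descent}
Suppose A1 holds. Then for all $t\ge0$,
\begin{align}\label{eq:residual}
R_{t+1}\le(\rho+L)\delta_t+P_t,\qquad \cE_t\le R_t+P_t .
\end{align}
Moreover,
\begin{align}\label{eq:descent}
\Big(\rho-\frac L2\Big)\nm{\delta}^2\le\Delta+\nm{P}\,\nm{\delta}.
\end{align}
\end{lemma}
\begin{pf}
Let $\zeta^t:=2(G^t-\nabla g(x^t))-(G^{t-1}-\nabla g(x^t))$, so that $\|\zeta^t\|\le P_t$. The optimality condition for \eqref{eq:recursion} is
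\begin{align*}
\xi:=-\rho(x^{t+1}-x^t)-\nabla g(x^t)-\zeta^t\in\partial H(x^{t+1}).
\end{align*}
Adding $\nabla g(x^{t+1})$ gives the first bound in \eqref{eq:residual}. The second follows from \eqref{eq:identities} and the triangle inequality.

By convexity, $H(x^{t+1})\le H(x^t)+\langle\xi,x^{t+1}-x^t\rangle$. Together with the descent lemma for $g$, this yields
\begin{align*}
f(x^{t+1})\le f(x^t)-\Big(\rho-\frac L2\Big)\delta_t^2+P_t\delta_t .
\end{align*}
Sum over $t\le N$, take expectations and apply the Cauchy--Schwarz inequality.
\end{pf}

In case (a) we can average over the current delay with the past held fixed, as is done for other algorithms in \cite{hannah,sunhannah}.

\begin{lemma}\label{lem:fresh}
Suppose A1 and A2(a) hold. Then $\nm{P}\le(\bar\rho-L/2)\nm{\delta}$.
\end{lemma}
\begin{pf}
Fix $k$, let $q_t:=\|x^t-x^{[t](k)}\|$, and put $q_t=\delta_t=0$ for $t<0$. By the Cauchy--Schwarz inequality, $q_t^2\le\Phi_t(\tau_k(t))$, where $\Phi_t(n):=n\sum_{i=1}^n\delta_{t-i}^2$. We have $\Phi_0=0$, and for $t\ge1$ the function $\Phi_t$ is nondecreasing and $\cF_{t-1}$-measurable. Hence A2(a) gives
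\begin{align*}
\nm{q}^2\le\sum_{n\ge0}\PP(\bar\tau_k=n)\sum_{t=0}^N\E\Phi_t(n)\le T_k^2\nm{\delta}^2 .
\end{align*}
Since $\|x^t-x^{[t-1](k)}\|\le\delta_{t-1}+q_{t-1}$, we obtain $\nm{P}\le\sum_kL_k(3T_k+1)\nm{\delta}$.
\end{pf}

In case (b) this averaging is not available. Instead, we bound the entire motion during a delay by a quantity that is known before the delay begins. Define
\begin{align*}
Q_{k,t}:=\max_{b_k(t)\le i\le t}\|x^i-x^t\|,\qquad Q_t:=\sum_kL_kQ_{k,t},\qquad A_t:=R_t+3Q_t .
\end{align*}
Then $P_t\le3Q_t$, $A_0=R_0$, and $A_t$ is $\cF_t$-measurable.

\begin{lemma}\label{lem:growth}
Suppose A1 and A2(b) hold. Then on every sample path, for all $s,n\ge0$,
\begin{align*}
\max_{s\le i\le s+n}\|x^i-x^s\|\le\frac{n}{\rho}\,e^{3Ln/\rho}A_s .
\end{align*}
\end{lemma}
\begin{pf}
Choose $\xi\in\partial H(x^s)$ with $\|\nabla g(x^s)+\xi\|=R_s$. Then $x^s=\prox_{H/\rho}(x^s+\xi/\rho)$. The proximity operator is nonexpansive, so for $t\ge s$,
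\begin{align*}
\|x^{t+1}-x^s\|\le\|x^t-x^s\|+\frac1\rho\|2G^t-G^{t-1}+\xi\| .
\end{align*}
Let $M_t:=\max_{s\le i\le t}\|x^i-x^s\|$. Since $b_k$ is nondecreasing, both $[t](k)$ and $[t-1](k)$ lie between $b_k(s)$ and $t$. The corresponding iterates are therefore within $Q_{k,s}+M_t$ of $x^s$. It follows that
\begin{align*}
\|2G^t-G^{t-1}+\xi\|\le R_s+2\|G^t-\nabla g(x^s)\|+\|G^{t-1}-\nabla g(x^s)\|\le A_s+3LM_t .
\end{align*}
Thus $M_{t+1}\le(1+3L/\rho)M_t+A_s/\rho$. Iterating from $M_s=0$ proves the claim.
\end{pf}

The next lemma balances this exponential growth against the exponential tail in \eqref{eq:tail}.

\begin{lemma}\label{lem:persistent}
Suppose Assumption A holds in case (b). Then
\begin{align*}
\nm{P}\le\frac13(\rho+L)\nm{\delta}+\frac23\sqrt T\,R_0 .
\end{align*}
\end{lemma}
\begin{pf}
Fix $k$ and $t$. The events $\{jT\le t-b_k(t)<(j+1)T\}$, $0\le j\le t/T$, partition the sample space. Put $s(t,j):=\max\{t-(j+1)T,0\}$. On the $j$th event we have $s(t,j)\le b_k(t)\le t-jT$. Lemma \ref{lem:growth} and $3LT/\rho\le1/40$ then give
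\begin{align*}
Q_{k,t}\le2\max_{s(t,j)\le i\le t}\|x^i-x^{s(t,j)}\|\le\frac{2(j+1)T}{\rho}\,e^{(j+1)/40}A_{s(t,j)} .
\end{align*}
Square this bound, condition on $\cF_{s(t,j)}$, and use \eqref{eq:tail} with $n=jT$. We get
\begin{align}\label{eq:Qbound}
\E Q_{k,t}^2\le\frac{T^2}{\rho^2}\sum_{0\le j\le t/T}c_j\,\E A_{s(t,j)}^2,\qquad c_j:=4(j+1)^2e^{(j+1)/20}\min\{1,e^{1-j}\}.
\end{align}
With $r=e^{-19/20}$,
\begin{align*}
\sum_{j\ge0}c_j=4e^{1/20}+4e^2\Big(\frac{r(1+r)}{(1-r)^3}-r\Big)<64 .
\end{align*}
For fixed $j$, as $t$ runs from $jT$ to $N$, the index $s(t,j)$ equals $0$ at most $T+1$ times and takes each positive value at most once. Summing \eqref{eq:Qbound} over $t$ therefore gives $\nm{Q_k}^2\le64T^2\rho^{-2}(\nm{A}^2+TR_0^2)$. Consequently
\begin{align*}
\nm{Q}\le\frac{8LT}{\rho}\big(\nm{A}+\sqrt TR_0\big)\le\frac1{15}\big(\nm{A}+\sqrt TR_0\big).
\end{align*}
On the other hand, \eqref{eq:residual} and $P_t\le3Q_t$ imply
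\begin{align*}
\nm{A}\le R_0+(\rho+L)\nm{\delta}+6\nm{Q}.
\end{align*}
The last two inequalities give $9\nm{Q}\le(\rho+L)\nm{\delta}+2\sqrt TR_0$. The claim follows from $\nm{P}\le3\nm{Q}$.
\end{pf}

We can now state the convergence theorem.

\begin{theorem}\label{thm:convergence}
Under Assumption A, Algorithm 1 has the following properties.
\begin{enumerate}
\item The residuals satisfy
\begin{align}\label{eq:rate}
\E\sum_{t=1}^\infty\cE_t^2\le C:=\begin{cases}9\rho^2\Delta/(\rho-\bar\rho)&\mbox{in case (a)},\\ 16(\rho\Delta+TR_0^2)&\mbox{in case (b)}.\end{cases}
\end{align}
In particular, $\frac1N\sum_{t=1}^N\E\cE_t^2\le C/N$.
\item Almost surely, $\cE_t\to0$, so $\|x_k^t-x^t\|\to0$ for all $k$, and every limit point of $(\{x_k^t\},x^t,y^t)$ is a stationary solution.
\item If $X$ is compact, then almost surely $(\{x_k^t\},x^t,y^t)$ converges to the set of stationary solutions of the consensus formulation, and $x^t$ converges to that of \eqref{eq:problem}.
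\end{enumerate}
\end{theorem}
\begin{pf}
By \eqref{eq:residual},
\begin{align}\label{eq:Ebound}
\Big(\E\sum_{t=1}^N\cE_t^2\Big)^{1/2}\le(\rho+L)\nm{\delta}+2\nm{P}.
\end{align}
In case (a), \eqref{eq:descent} and Lemma \ref{lem:fresh} give $(\rho-\bar\rho)\nm{\delta}^2\le\Delta$. The right side of \eqref{eq:Ebound} is at most $(\rho+2\bar\rho)\nm{\delta}\le3\rho\nm{\delta}$.

In case (b), \eqref{eq:descent} and Lemma \ref{lem:persistent} give
\begin{align*}
\Big(\frac{2\rho}3-\frac{5L}6\Big)\nm{\delta}^2\le\Delta+\frac23\sqrt TR_0\nm{\delta}\le\Delta+\frac{TR_0^2}{\rho}+\frac\rho9\nm{\delta}^2 .
\end{align*}
Let $B:=\rho\Delta+TR_0^2$. Since $L\le\rho/120$, we obtain $\rho^2\nm{\delta}^2\le2B$. The right side of \eqref{eq:Ebound} is then at most $\frac53(\rho+L)\nm{\delta}+\frac43\sqrt TR_0\le4\sqrt B$.

Letting $N\to\infty$ proves \eqref{eq:rate} in both cases. Hence $\sum_t\cE_t^2<\infty$ almost surely. Part 2 follows because the graph of $\partial H$ is closed. If $X$ is compact, \eqref{eq:identities} shows that all the iterates are bounded, and part 3 follows from part 2.
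\end{pf}

For nodes that work job by job, condition \eqref{eq:tail} follows from an exponential moment.

\begin{corollary}\label{cor:jobs}
Suppose A1 and \eqref{eq:jobs} hold, the $S_{k,j}$ are stopping times, and for some $\lambda>0$ and $M<\infty$,
\begin{align*}
\E\big[e^{\lambda D_{k,j}}\mid\cF_{S_{k,j-1}}\big]\le M,\quad\forall~k,\ j\ge1.
\end{align*}
Let $C_0:=M^2/(1-e^{-\lambda})$ and $T:=\lceil\lambda^{-1}\max\{1,\log C_0\}\rceil$. Then A2(b) holds, so Theorem \ref{thm:convergence} applies whenever $\rho\ge120LT$. This covers the renewal protocol if $\E e^{\lambda D_k}<\infty$ for all $k$.
\end{corollary}
\begin{pf}
Take $b_k(t)=[t-1](k)$. If $b_k(t)=i$, then node $k$ starts a job at time $i$, and this job and the next have total length at least $t-i$. For $i\ge s$, the tower property and Markov's inequality bound the probability of this event given $\cF_s$ by $M^2e^{-\lambda(t-i)}$. Summing over $s\le i\le t-n$ bounds the left side of \eqref{eq:tail} by $C_0e^{-\lambda n}$.

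For $n\le T$, \eqref{eq:tail} is trivial. For $n>T$ we have $n(\lambda-1/T)\ge\lambda T-1\ge\log C_0-1$, that is, $C_0e^{-\lambda n}\le e^{1-n/T}$. For the renewal protocol, let $\cF_t$ be generated by the deliveries up to time $t$.
\end{pf}

\begin{remark}
{\it (On the Relationship with \cite{hong})}
Bounded delays satisfy A2(a) with $\bar\tau_k$ equal to the integer delay bound $T_k$. In terms of $\varrho=\rho_k/L_k$, the conditions of \cite{hong} read
\begin{align*}
\varrho>7,\qquad \varrho>T_k^2+\Big(\frac2\varrho+\frac7{\varrho^2}\Big)(T_k+1)^2 .
\end{align*}
They force $\varrho>3T_k+\frac32$. This is immediate for $T_k\le1$ and for $T_k\ge4$. For $T_k=2,3$, the second inequality fails at $\varrho=7.5$ and $\varrho=10.5$ respectively, and hence at all smaller values. So Theorem \ref{thm:convergence} contains the main theorem of \cite{hong}, with the dual initialization S0 that is implicit in its proof. Linear dependence on a delay bound was already known for PIAG \cite{sunpiag}. The main new part of Theorem \ref{thm:convergence} is case (b).
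\end{remark}

\section{Divergence Results}\label{sec:divergence}
We now show that the exponential moment in Corollary \ref{cor:jobs} is necessary. The example pairs a convex component with one that is concave in a coordinate $w$. While the convex node is silent, the other node amplifies perturbations of $w$ exponentially. A second coordinate $u$ converges slowly and supplies perturbations of polynomial size. A job of length proportional to $\log t$ can then drive the iterate to the boundary of $X$.

\subsection{The Setup}
Consider the renewal protocol with $K\ge2$ and $\mu:=\E D_2<\infty$. Fix the penalties and a number $a>0$. Define
\begin{align}\label{eq:lambda}
\alpha:=\frac a\rho,\qquad\Gamma:=\E\log(1+\alpha D_2)\in(0,\infty),\qquad\lambda_0:=\frac{\Gamma}{27\mu}.
\end{align}
Write $x=(u,w)$, and let $X=[0,1]\times[-1,1]$, $h=0$ and $x^0=(1,0)$.

Let $\omega(s):=s^3(1-s)^3$ on $[0,1]$, and $\omega:=0$ elsewhere. For $i\ge1$ define the $C^2$ functions
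\begin{align*}
\psi_i(u):=\kappa\,i^{-8}\,\omega\Big(\frac{1/u-i^2}{2i+1}\Big)\quad(u>0),\qquad\psi_i(u):=0\quad(u\le0).
\end{align*}
The function $\psi_i$ is nonnegative, and it is nonzero only when $i^2<1/u<(i+1)^2$. On that set $u\ge i^{-2}/4$, and differentiation gives $|\psi_i'|=O(\kappa i^{-5})$ and $|\psi_i''|=O(\kappa i^{-2})$ with absolute constants. We can therefore fix an absolute constant $\kappa>0$ with the following property. For any signs $\sigma_i\in\{-1,1\}$, the function $\psi:=\sum_i\sigma_i\psi_i$ is $C^2$ and satisfies
\begin{align}\label{eq:psi}
|\psi'(u)|\le u^2/10,\qquad|\psi''(u)|\le|u| .
\end{align}

Let $\chi$ be a fixed smooth function of compact support that equals one near $X$. For a small $\nu>0$, set
\begin{align}\label{eq:example}
g_1(u,w):=aw^2,\qquad g_2(u,w):=-\frac a2w^2+\nu\rho\,\chi(u,w)\Big(\frac{u^3}3-w\psi(u)\Big),
\end{align}
and $g_k:=0$ for $k\ge3$. Given $\eta\in(0,1)$, we choose $\nu\le\min\{1/200,\alpha\}$ so small that $\nabla g_2$ is $2a$-Lipschitz for all signs and
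\begin{align}\label{eq:eta}
\sum_{j\ge0}\PP\big(200D_2>j+1/\nu\big)\le\eta .
\end{align}
The latter is possible because $\E D_2<\infty$. Assumption A1 then holds with $L_1=L_2=2a$.

On $X$ we have $f=\frac a2w^2+\nu\rho(u^3/3-w\psi(u))$. By \eqref{eq:psi},
\begin{align*}
f_{uu}\ge\nu\rho u,\qquad|f_{uw}|\le\nu\rho u^2/10,\qquad f_{ww}=a\ge\nu\rho ,
\end{align*}
so $f$ is convex on $X$. Also $f_u\ge0.9\nu\rho u^2$, so a stationary solution must have $u=0$. There $f_w=aw$, which forces $w=0$. The origin is thus the only stationary solution.

It is convenient to analyze a {\it capped system}. In it, the $j$th job of node 2, if it starts at time $s$, has length
\begin{align*}
\min\big\{D_{2,j},\lfloor(s+1/\nu)/200\rfloor\big\}\ge1 .
\end{align*}
This job starts no earlier than time $j-1$. By \eqref{eq:eta}, the capped and the original systems therefore coincide forever with probability at least $1-\eta$. The three lemmas below concern the capped system. In them the signs $\sigma_i$ are uniform, independent, and independent of the job lengths.

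\subsection{The Results}
We first show that $1/u^t$ advances at a nearly constant speed, whatever $w^t$ does.

\begin{lemma}\label{lem:clock}
For all signs and job lengths, $u^t>0$, and $z_t:=1/u^t$ satisfies
\begin{align}\label{eq:clock}
\nu/2\le z_{t+1}-z_t\le2\nu,\quad\forall~t\ge0.
\end{align}
\end{lemma}
\begin{pf}
Let $\phi_t:=\rho^{-1}\partial_ug_2(x^{[t](2)})$. By \eqref{eq:recursion}, $u^{t+1}$ is the projection of $u^t-(2\phi_t-\phi_{t-1})$ onto $[0,1]$. By \eqref{eq:psi}, $\phi_t$ lies between $0.9$ and $1.1$ times $\nu(u^{[t](2)})^2$.

Suppose the claim holds for the steps before $t$. Then $z_t\ge1+\nu t/2$. Let $s$ be $[t](2)$ or $[t-1](2)$. By \eqref{eq:jobs}, $t-s$ is bounded by the total length of at most two jobs started by time $t$. Hence $t-s\le(t+1/\nu)/100$, and
\begin{align*}
0\le z_t-z_s\le2\nu(t-s)\le(\nu t+1)/50\le z_t/25 .
\end{align*}
So $u^t\le u^s\le\frac{25}{24}u^t$, and both $\phi_t$ and $\phi_{t-1}$ lie between $0.9$ and $1.2$ times $\nu(u^t)^2$. Therefore $2\phi_t-\phi_{t-1}=\theta\nu(u^t)^2$ for some $\theta\in[0.6,1.5]$. The projection is inactive, $u^{t+1}=u^t(1-\theta\nu u^t)>0$, and
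\begin{align*}
z_{t+1}-z_t=\frac{\theta\nu}{1-\theta\nu u^t}\in[\nu/2,2\nu].
\end{align*}
This completes the induction.
\end{pf}

Let $t_i$ be the first time $t$ at which node 2 starts a job and $z_t>i^2$. By Lemma \ref{lem:clock},
\begin{align}\label{eq:ti}
(i^2-1)/(2\nu)<t_i<\infty .
\end{align}
We call $i$ {\it regular} if $z_{t_i}\le i^2+i/2$.

\begin{lemma}\label{lem:regular}
Almost surely, the number of indices $i\in[m,2m)$ that are not regular is $o(m)$.
\end{lemma}
\begin{pf}
Let $i\in[m,2m)$ be such an index. During the job of node 2 that ends at $t_i$, the variable $z$ crosses the whole interval $[i^2,i^2+i/2]$. By \eqref{eq:clock}, this job has length at least $m/(4\nu)$ and is among the first $8m^2/\nu$ jobs. The intervals for different $i$ are disjoint, and $z$ advances by at most $2\nu D_{2,j}$ during job $j$. So the number $J_m$ of such indices satisfies
\begin{align*}
\frac m2J_m\le2\nu\sum_{j\le8m^2/\nu}D_{2,j}\,\mathbf 1\{D_{2,j}\ge m/(4\nu)\}.
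\end{align*}
For each fixed integer $n$, the strong law of large numbers now gives $\limsup_mJ_m/m\le32\,\E[D_2\mathbf 1\{D_2\ge n\}]$ almost surely. Let $n\to\infty$.
\end{pf}

Let $\cH_i$ be the $\sigma$-field generated by $\sigma_1,\dots,\sigma_{i-1}$, by $t_i$, and by the delivery times of all nodes up to $t_i$. Every gradient of $g_2$ requested before $t_i$ is evaluated where $z\le i^2$. Hence $t_i$ and the iterates up to time $t_i$ do not depend on $\sigma_i,\sigma_{i+1},\dots$, and for fixed earlier signs $t_i$ is a stopping time of the delivery process. The $\cH_i$ form a filtration, and regularity of $i$ is $\cH_i$-measurable. Define
\begin{align*}
n_i&:=\lfloor\lambda_0^{-1}\log i\rfloor,\qquad p_i:=\PP(D_1>n_i)=\PP\big(e^{\lambda_0D_1}>i\big),\\
W_i&:=\big\{i\mbox{ is regular, and }|w^t|=1\mbox{ for some }t_i<t\le t_i+n_i\big\}.
\end{align*}

\begin{lemma}\label{lem:escape}
There is a deterministic $i_0$ such that, for all $i\ge i_0$, we have $W_i\in\cH_{i+1}$ and
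\begin{align*}
\PP(W_i\mid\cH_i)\ge\frac{p_i}4\,\mathbf 1\{i\mbox{ is regular}\}.
\end{align*}
\end{lemma}
\begin{pf}
Take $i$ so large that $2\nu n_i\le i/2$, and suppose $i$ is regular. By \eqref{eq:clock}, whatever the remaining signs and job lengths are,
\begin{align}\label{eq:window}
i^2<z_t\le i^2+i\quad\mbox{for}\quad t_i\le t\le t_i+n_i .
\end{align}
In particular $t_i+n_i<t_{i+1}$, which proves $W_i\in\cH_{i+1}$. The signs after $\sigma_i$ play no role in this time window.

{\it Step 1: an event for the job lengths.} Let $m:=\lceil13\Gamma^{-1}\log i\rceil$. Let $d_1,d_2,\dots$ be the uncapped lengths of the successive jobs of node 2, beginning with the one that starts at $t_i$. Let $B_i$ be the event that the first job of node 1 starting strictly after $t_i$ is longer than $n_i$, and that
\begin{align}\label{eq:event}
\sum_{l=1}^{2m+3}d_l\le n_i,\qquad\prod_{r=1}^m(1+\alpha d_{2r+3})\ge i^{12}.
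\end{align}
Given $\cH_i$, these job lengths and $\sigma_i$ are independent and have their original laws. As $i\to\infty$, we have $(2m+3)\mu/n_i\to26/27$ and $m\Gamma/\log i\to13$. By the weak law of large numbers, the probability of \eqref{eq:event} tends to one. Hence $\PP(B_i\mid\cH_i)\ge p_i/2$ for large $i$.

On $B_i$, \eqref{eq:jobs} gives
\begin{align}\label{eq:silent}
[t](1)\le t_i\quad\mbox{for all}\quad t\le t_i+n_i .
\end{align}
For large $i$, \eqref{eq:ti} shows that the cap exceeds $n_i$ from time $t_i$ on. So on $B_i$, node 2 starts jobs at the times $s_l:=t_i+d_1+\dots+d_l\le t_i+n_i$, for $0\le l\le2m+3$.

{\it Step 2: comparison of the two signs.} Fix the history and job lengths in $B_i$. Consider the two runs $(u_\pm^t,w_\pm^t)$ obtained with $\sigma_i=\pm1$. They agree up to time $t_i$. We claim that $W_i$ occurs in at least one of them. Since $\sigma_i$ is uniform and independent of what has been fixed, this claim proves the lemma.

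Suppose instead that $|w_\pm^t|<1$ for $t_i<t\le t_i+n_i$. The projection in $w$ is then inactive at these times. Let $v_t:=w_+^t-w_-^t$. The $w$-coordinate of $-G^t/\rho$ is
\begin{align*}
-2\alpha w^{[t](1)}+\alpha w^{[t](2)}+\nu\psi\big(u^{[t](2)}\big).
\end{align*}
By \eqref{eq:window} and \eqref{eq:silent}, for $t\le t_i+n_i$ its difference between the two runs equals
\begin{align*}
F_t:=\alpha v_{[t](2)}+\nu\psi_i\big(u_+^{[t](2)}\big)+\nu\psi_i\big(u_-^{[t](2)}\big).
\end{align*}
We have $v_t=F_t=0$ for $t\le t_i$. For $t_i\le t<t_i+n_i$, \eqref{eq:recursion} gives $v_{t+1}=v_t+2F_t-F_{t-1}$. Summing this identity,
\begin{align*}
v_{t+1}=Y_{t+1}+F_t,\qquad\mbox{where}\quad Y_t:=\sum_{0\le s<t}F_s .
\end{align*}
Since $\psi_i\ge0$, induction shows that $F_t\ge0$ and $v_t\ge Y_t\ge0$ throughout the window. In particular, $Y_t$ is nondecreasing there.

Let $0\le l\le2m+1$. At the $d_{l+2}$ times $t\in[s_{l+1},s_{l+2})$ we have $[t](2)=s_l$. Therefore
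\begin{align}\label{eq:amplify}
Y_{s_{l+2}}\ge(1+\alpha d_{l+2})\,Y_{s_l}+\nu\psi_i\big(u_+^{s_l}\big).
\end{align}
By \eqref{eq:clock} and \eqref{eq:window}, $\nu/2\le1/u_+^{s_1}-i^2\le i$. Also $\omega(s)\ge s^3/8$ on $[0,\frac12]$. Hence \eqref{eq:amplify} with $l=1$ gives
\begin{align*}
Y_{s_3}\ge\frac{\nu\kappa}{8i^8}\Big(\frac{\nu}{4i+2}\Big)^3\ge c\,i^{-11},
\end{align*}
where $c>0$ depends only on $\nu$ and $\kappa$. Now apply \eqref{eq:amplify} with $l=3,5,\dots,2m+1$ and use \eqref{eq:event}. We obtain $v_{s_{2m+3}}\ge Y_{s_{2m+3}}\ge c\,i$. For $i>2/c$ this contradicts $|v_t|\le2$.
\end{pf}

These lemmas yield the divergence theorem.

\begin{theorem}\label{thm:divergence}
Consider the renewal protocol with $K\ge2$ and $\E D_2<\infty$. Fix $a>0$, $\eta\in(0,1)$ and any penalties $\rho_k>0$. Suppose that $\E e^{\lambda_0D_1}=\infty$, with $\lambda_0$ as in \eqref{eq:lambda}. Then there is a deterministic problem on $X=[0,1]\times[-1,1]$ with the following properties.
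\begin{enumerate}
\item It satisfies A1 with $L_1=L_2=2a$, $h=0$ and $g_k=0$ for $k\ge3$. The objective $f$ is convex on $X$, and the origin is its only stationary solution.
\item With probability at least $1-\eta$, Algorithm 1 started at $(1,0)$ has $\|x^t\|\ge1$ for infinitely many $t$.
\end{enumerate}
\end{theorem}
\begin{pf}
Part 1 was verified for \eqref{eq:example} with any signs. For part 2, note that $p_i$ is nonincreasing, and $\sum_ip_i=\infty$ because $\E e^{\lambda_0D_1}=\infty$. By Lemma \ref{lem:regular}, almost surely the regular indices in $[2^r,2^{r+1})$ contribute at least $2^{r-1}p_{2^{r+1}}$ to this sum for all large $r$. The Cauchy condensation test and Lemma \ref{lem:escape} give
\begin{align*}
\sum_{i\ge i_0}\PP(W_i\mid\cH_i)=\infty\quad\mbox{almost surely}.
\end{align*}
L\'evy's conditional Borel--Cantelli lemma \cite[Section 4.3]{durrett} states that events $W_i\in\cH_{i+1}$ occur infinitely often almost everywhere on the set where this series diverges. Since $t_i\to\infty$, the capped system has $|w^t|=1$ infinitely often, almost surely.

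By Fubini's theorem, there is a fixed sequence of signs for which this holds for almost all job lengths. Use these signs in \eqref{eq:example}. The original system coincides with the capped one with probability at least $1-\eta$.
\end{pf}

Combining the two directions gives the characterization.

\begin{theorem}\label{thm:iff}
Let $K\ge2$ and $L_1,\dots,L_K>0$. Consider the renewal protocol, and suppose that at least one $D_k$ has finite mean. The following are equivalent.
\begin{enumerate}
\item There are penalties $\rho_1,\dots,\rho_K$ such that, for every problem and starting point satisfying A1 with $X$ compact, the iterates $x^t$ of Algorithm 1 converge almost surely to the set of stationary solutions.
\item There is $\lambda>0$ such that $\E e^{\lambda D_k}<\infty$ for every $k$.
\end{enumerate}
\end{theorem}
\begin{pf}
Corollary \ref{cor:jobs} shows that 2) implies 1). Suppose 2) fails. Then there are two distinct nodes, the first with no exponential moment and the second with finite mean. Indeed, if all means are finite, take a node without an exponential moment and any other node. Otherwise take a node with infinite mean and a node with finite mean. Label them 1 and 2, and let $a=\frac12\min\{L_1,L_2\}$. For any penalties we have $\lambda_0>0$, so Theorem \ref{thm:divergence} applies and 1) fails.
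\end{pf}

\begin{remark}
{\it (On Finite Means and Variances)}
Let $\PP(D_k>n)=e^{-\sqrt n}$ at every node. By \eqref{eq:jobs}, $\PP(\tau_k(t)=n)\le\PP(D_{k,1}+D_{k,2}>n)$. So the delays at all times are stochastically dominated by one law with finite moments of every order. By Theorem \ref{thm:iff}, no penalties guarantee convergence. If delays with exactly the same marginal laws are instead drawn independently over time, A2(a) holds and large penalties do guarantee convergence. The answer to the question in \cite{hong} is therefore positive for independent delays and negative for independent computation times.
\end{remark}

\begin{remark}
{\it (On the Size of the Penalty)}
The order $LT$ in A3 cannot be lowered. Let $K=2$, $L_1=L_2$ and $D_2\equiv1$, and let $D_1$ be geometric with mean $1/p\ge54$. If $s\le[t-1](k)\le t-n$, node $k$ makes at most one delivery in $n-1$ specified iterations after time $s$. Given $\cF_s$, this has probability at most $2(1-p/2)^{n-1}\le4e^{-np/2}$. As in Corollary \ref{cor:jobs}, A2(b) holds with $T=\lceil3/p\rceil$, so $\rho\ge480L/p$ is sufficient.

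Conversely, let $\rho\le L/(432p)$ and $a=L/4$. Then $\lambda_0\ge\frac1{27}\log(1+108p)\ge2p$. Thus $\E e^{\lambda_0D_1}=\infty$, and Theorem \ref{thm:divergence} applies.
\end{remark}

\begin{remark}
{\it (On the Incremental Aggregated Gradient Method)}
PIAG with stepsize $1/\rho$ is \eqref{eq:recursion} with $G^t$ in place of $2G^t-G^{t-1}$. The bounds on the gradient error in Lemmas \ref{lem:descent} and \ref{lem:growth} remain valid for it. In Lemma \ref{lem:clock} one gets $\theta\in[0.9,1.2]$, and in Lemma \ref{lem:escape} one gets $v_t=Y_t$. Hence all three theorems hold for the sequence $x^t$ of constant-stepsize PIAG, with $R_t$ in place of $\cE_t$.
\end{remark}

\section{Conclusion}
We have extended the convergence theorem for Async-PADMM from bounded to unbounded random delays, without changing the algorithm. For the renewal protocol with finite mean computation times, a finite exponential moment is both necessary and sufficient for constant penalties to work on all problems. The counterexample has a convex total objective but uses one nonconvex component. We do not know whether polynomial moments suffice under this protocol when every $g_k$ is convex. We also leave open whether the second moment in A2(a) can be lowered, and we have not optimized the numerical constants.

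\end{document}
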